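\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tg}{\widetilde{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{A Short Proof of the Stability of Takens' Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A scalar time series is often the only record of a system with many hidden variables.
The theorem of Takens~\cite{Takens}, extended by Sauer et al.~\cite{Sauer}, explains why such a record can be enough.
Suppose the states move on a $D$-dimensional manifold $\cA\subset\R^N$ under a diffeomorphism $\phi$ and are observed through a real function $h$.
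The \emph{delay coordinate map}
\[
F(x)=\big[h(x),\,h(\phi^{-1}(x)),\,\dots,\,h(\phi^{-M+1}(x))\big]^T
\]
lists the $M$ most recent observations. For generic $\phi$ and $h$, it embeds $\cA$ in $\R^M$ once $M>2D$.

An embedding can still distort distances so badly that a little noise makes it useless.
Yap, Eftekhari, Wakin and Rozell~\cite[Thm.~II.1]{YEWR} gave a condition that excludes this.
If $h$ is a linear function with random signs as coefficients, and a certain \emph{soft-rank} of the system is large enough, then with high probability $F$ nearly preserves all distances between trajectories.
The ambient dimension $N$ does not appear in their condition.

That theorem was announced without proof.
The simplest proof we know of is the one the same authors later gave, in a more general setting, in~\cite[App.~A]{EYWR}.
It applies the theorem of Krahmer, Mendelson and Rauhut on suprema of chaos processes~\cite{KMR}, which is proved by decoupling and generic chaining.
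It then bounds Talagrand's $\gamma_2$ functional through the covering numbers of the normalized chords of a manifold.
Covers of this kind come from the literature on random projections of manifolds~\cite{BW,Clarkson,EW,Dirksen} and remain in use~\cite[Lem.~27]{DD}.
They handle long chords by a net of the manifold and short chords by further nets in its tangent spaces, which requires a comparison of nearby tangent spaces.

In this paper, we prove the theorem of~\cite{YEWR} without nets, chaining or a chaos inequality.
Two observations make this possible.
First, a short chord can be prolonged along a geodesic with little change of direction.
Hence every chord, however short, has a fair chance of being nearly parallel to the chord between two random points.
Second, this property bounds the worst distortion by two $L^p$ averages over random chords, and averages can be estimated by Fubini's theorem.
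Beyond calculus and the basic properties of geodesics, we use only Khintchine's inequality and Brouwer's fixed point theorem.

Several ingredients are old, although we prove them here.
The geometric estimates \eqref{eq:normal}--\eqref{eq:ball} are versions of results of Federer~\cite[Thm.~4.18]{Federer} and Niyogi et al.~\cite{NSW}.
Lemma~\ref{lem:sup} is an inequality of the Garsia--Rodemich--Rumsey type~\cite{GRR} (see~\cite{Bednorz} for general metric spaces), and we prove it by absorbing a H\"older seminorm, a familiar device in regularity theory.
In Lemma~\ref{lem:moments}, the symmetrization follows Whittle~\cite{Whittle} and Diakonikolas et al.~\cite[Sec.~5]{DKN}, and the idea of bounding the distortion in terms of itself appears in~\cite{KMR}.
What we contribute is the random-chord estimate of Lemma~\ref{lem:chord} and the route from it to the theorem.

\section{Main Results}

Throughout, $\cA\subset\R^N$ is a smooth compact submanifold without boundary, of dimension $D\ge1$, and $\phi$ is a smooth diffeomorphism of $\cA$.
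We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the spectral norm.
For a random scalar or vector $\xi$, we put $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.
The closed ball of radius $\rho$ about $X$ is $\cB(X,\rho)$.
The regularity of a manifold is measured as follows.

\begin{definition}
The \emph{reach} of a compact submanifold $\cM$ of a Euclidean space is the supremum of the radii $a$ for which $(X,n)\mapsto X+n$ embeds the set of pairs with $X\in\cM$, $n$ normal to $\cM$ at $X$, and $|n|<a$.
\end{definition}

Let $F_\alpha$ be the delay coordinate map of the measurement function $h=\langle\alpha,\cdot\rangle$, where $\alpha\in\R^N$.
Let $G_x$ be the $M\times N$ matrix with rows $x,\phi^{-1}(x),\dots,\phi^{-M+1}(x)$, so that $F_\alpha(x)=G_x\alpha$.
Concatenating these rows gives the trajectory vector $\tg(x)\in\R^{MN}$.
We identify $\tg(x)$ with $G_x$ and call $\cM=\{G_x:x\in\cA\}$ the \emph{trajectory manifold}. It is diffeomorphic to $\cA$.
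The \emph{infimum soft-rank} of the system is
\[
r=\inf_{x\ne y\in\cA}\frac{|G_x-G_y|^2}{\|G_x-G_y\|^2}\ \ge 1 .
\]

We can now state the theorem of~\cite{YEWR}, with explicit constants in place of its $O(\cdot)$ notation.

\begin{thm}\label{thm:main}
Fix any $c_0>1$ and $C\ge1$, and put $K=10^7\max\{C,1/\log c_0\}$.
Suppose the trajectory manifold has reach $\tau$ and volume $V\ge c_0\tau^D$.
Let $\alpha\in\R^N$ have independent uniform $\pm1$ entries, and let $0<\delta<1$. If
\begin{equation}\label{eq:cond}
r\ge K\delta^{-2}D\log\Big(\frac{r^{1/2}V^{1/D}}{\tau}\Big),
\end{equation}
then, with probability at least $1-(r^DV/\tau^D)^{-C}$, all distinct $x,y\in\cA$ satisfy
\begin{equation}\label{eq:stable}
1-\delta\le\frac{|F_\alpha(x)-F_\alpha(y)|^2}{|\tg(x)-\tg(y)|^2}\le1+\delta .
\end{equation}
\end{thm}

For the proof, consider the set of chord directions
\[
S=\Big\{\frac{Y-X}{|Y-X|}: X,Y\in\cM,\ X\ne Y\Big\}
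\]
and the distortion $f(A)=|A\alpha|^2-1$.
Every $A\in S$ has $|A|=1$ and $\|A\|\le r^{-1/2}$, and \eqref{eq:stable} says that $\sup_S|f|\le\delta$.
Dilating $\cM$ does not change $S$, so we may assume that $\cM$ has reach $1$ and volume $v=V/\tau^D$.
Let $\mu$ be the law on $S$ of the direction of the chord between two independent points, each uniformly distributed on $\cM$.
We first show that $\mu$ gives weight to every part of $S$.

\begin{lemma}\label{lem:chord}
For all $A\in S$ and $0<\epsilon\le1$,
\[
\mu(\cB(A,\epsilon))\ge v^{-2}D^{-D}(\epsilon/6)^{4D}.
\]
\end{lemma}

\begin{proof}
We begin with three standard estimates.
Fix $X\in\cM$, and let $P$ be the orthogonal projection onto the tangent space $T_X$.
Let $n$ be a unit normal at $X$, and let $0<a<1$.
A shortest segment from $X+an$ to $\cM$ is normal to $\cM$ and has length at most $a$, so by the definition of reach it ends at $X$.
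Thus $|X+an-Y|^2\ge a^2$ for all $Y\in\cM$.
Expanding, letting $a\to1$ and maximizing over $n$ gives
\begin{equation}\label{eq:normal}
|(I-P)(Y-X)|\le\tfrac12|Y-X|^2 .
\end{equation}
The acceleration of a geodesic $\gamma$ is normal to $\cM$, so letting $Y\to X$ along $\gamma$ in \eqref{eq:normal} shows that $|\gamma''|\le|\gamma'|^2$ at each of its points.
By Taylor's formula,
\begin{equation}\label{eq:exp}
|\exp_X(w)-X-w|\le\tfrac12|w|^2\qquad(w\in T_X).
\end{equation}
Next, let $0<\rho\le1$ and let $u\in T_X$ have $|u|\le\rho/2$.
By \eqref{eq:exp}, the map $w\mapsto u-P(\exp_X(w)-X-w)$ sends the ball $\{w\in T_X:|w|\le\rho\}$ into itself.
Brouwer's theorem gives a fixed point $w$, for which $P(\exp_X(w)-X)=u$ and $|\exp_X(w)-X|\le|w|\le\rho$.
So the projection of $\cM\cap\cB(X,\rho)$ contains a $D$-dimensional ball of radius $\rho/2$, and hence a cube of side $\rho/\sqrt D$.
Projection does not increase volume, and therefore
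\begin{equation}\label{eq:ball}
\vol(\cM\cap\cB(X,\rho))\ge(\rho/\sqrt D)^D .
\end{equation}

Now write $A=(Y-X)/|Y-X|$ and $t=\epsilon/6$.
We claim that there are $Z\in\cM$ and $\ell\ge t$ with
\[
|Z-X-\ell A|\le t^2 .
\]
If $|Y-X|\ge t$, take $Z=Y$ and $\ell=|Y-X|$.
Otherwise, prolong the chord by taking $Z=\exp_X(tPA)$ and $\ell=t$.
The claim then follows from \eqref{eq:exp}, because $|A-PA|\le t/2$ by \eqref{eq:normal}.

Suppose $X',Z'\in\cM$ lie within $t^2$ of $X,Z$, respectively.
Then $(Z'-X')/\ell$ is within $3t=\epsilon/2$ of the unit vector $A$.
It is therefore nonzero, and its direction is within $\epsilon$ of $A$.
By \eqref{eq:ball}, two independent uniform points $X',Z'$ lie in these positions with probability at least $v^{-2}(t^2/\sqrt D)^{2D}$.
\end{proof}

The next lemma turns such a lower bound into control of a supremum.
It is deterministic, so we regard $\alpha$ as fixed.
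Define
\[
W(A,B)=\frac{|f(A)-f(B)|}{|A-B|},\qquad W(A,A)=0 .
\]

\begin{lemma}\label{lem:sup}
Let $p\ge1$ and $\eta>0$. Suppose $\mu(\cB(A,s\eta))\ge2^{-p}s^{p/4}$ for all $A\in S$ and $0<s\le1$. Then
\[
\sup_S|f|\le2\|f\|_{L^p(\mu)}+36\eta\,\|W\|_{L^p(\mu\otimes\mu)} .
\]
\end{lemma}

\begin{proof}
We use twice that a set of measure at least $\theta^p$ contains a point at which a given function is at most $1/\theta$ times its $L^p$ norm.
Put $J=\|W\|_{L^p(\mu\otimes\mu)}$.
Let $H$ be the least constant such that
\[
|f(A)-f(B)|\le H\sqrt s
\]
whenever $A,B\in S$, $0<s\le1$ and $|A-B|\le s\eta$.
It is finite because the quadratic function $f$ is Lipschitz on the bounded set $S$.

Take such $A,B,s$.
The pairs $(A',B')$ lying within $s\eta/16$ of $A$ and $B$, respectively, form a set of measure at least $(\sqrt s/16)^p$.
One of them therefore has $W(A',B')\le16J/\sqrt s$.
Passing from $A$ to $B$ through $A'$ and $B'$, we get
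\begin{align*}
|f(A)-f(B)|&\le2H\sqrt{\frac{s}{16}}+\frac{9s\eta}{8}\cdot\frac{16J}{\sqrt s}\\
&=\Big(\frac H2+18\eta J\Big)\sqrt s .
\end{align*}
Thus $H\le H/2+18\eta J$, that is, $H\le36\eta J$.
Finally, for each $A\in S$, the ball $\cB(A,\eta)$ contains some $A'\in S$ with $|f(A')|\le2\|f\|_{L^p(\mu)}$, and $|f(A)|\le|f(A')|+H$.
\end{proof}

The Lipschitz constant of $f$ can grow with $N$, but we used only that it is finite.
This is why the ambient dimension plays no role.
It remains to estimate $f$ and $W$ at fixed directions when $\alpha$ is random.

\begin{lemma}\label{lem:moments}
If $2\le p\le r/16$ and $A,B\in S$, then
\[
\|f(A)\|_p\le8\sqrt{p/r},\qquad\|W(A,B)\|_p\le8p/\sqrt r .
\]
\end{lemma}

\begin{proof}
Khintchine's inequality (see, e.g.,~\cite{Haagerup}) states that $\|\langle b,\alpha\rangle\|_p\le\sqrt p\,|b|$ for $b\in\R^N$ and $p\ge2$.
Let $Q$ be a symmetric matrix and $\beta$ an independent copy of $\alpha$. Then
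\[
\alpha^TQ\alpha-\beta^TQ\beta=\langle\alpha-\beta,\,Q(\alpha+\beta)\rangle .
\]
Given $\alpha+\beta$, the vector $\alpha-\beta$ has independent uniform $\pm2$ entries where $\alpha+\beta$ vanishes, and zeros elsewhere.
Since $\E\,\beta^TQ\beta=\tr Q$, Jensen's inequality and a conditional use of Khintchine's give
\begin{align}
\|\alpha^TQ\alpha-\tr Q\|_p&\le2\sqrt p\,\|Q(\alpha+\beta)\|_p\notag\\
&\le4\sqrt p\,\|Q\alpha\|_p .\label{eq:quad}
\end{align}

First take $Q=A^TA$, which has trace $1$.
Here $|Q\alpha|\le r^{-1/2}|A\alpha|\le r^{-1/2}(1+|f(A)|/2)$.
As $4\sqrt{p/r}\le1$, \eqref{eq:quad} yields $\|f(A)\|_p\le4\sqrt{p/r}+\frac12\|f(A)\|_p$, which is the first bound.

Then take $Q=A^TA-B^TB$, which has trace $0$.
Writing $Q=A^T(A-B)+(A-B)^TB$ shows that $|Q|\le2r^{-1/2}|A-B|$.
Khintchine's inequality for each row of $Q$ and the triangle inequality in $L^{p/2}$ give $\|Q\alpha\|_p\le\sqrt p\,|Q|$.
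Now \eqref{eq:quad} yields the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $p=\delta^2r/(4\cdot10^5)$, so that $p\le r/16$. We check below that
\begin{equation}\label{eq:p}
p\ge16D\quad\text{and}\quad v^2p^{5D}\le2^p .
\end{equation}
Granting this, we have $D(36p)^2\le81p^3\le p^5$. So for $0<s\le1$, Lemma~\ref{lem:chord} gives
\[
\mu\big(\cB(A,s/\sqrt p)\big)\ge\frac{s^{4D}}{v^2D^D(36p)^{2D}}\ge2^{-p}s^{p/4}.
\]
Apply Lemma~\ref{lem:sup} with $\eta=1/\sqrt p$ and take $L^p$ norms in $\alpha$.
By Fubini's theorem and Lemma~\ref{lem:moments},
\[
\Big\|\sup_S|f|\Big\|_p\le(2+36)\cdot8\sqrt{p/r}\le\delta/2 .
\]
By Markov's inequality, \eqref{eq:stable} fails with probability at most $2^{-p}$.

To finish, let $\Lambda=\log(r^{D/2}v)\ge\log c_0$.
Condition \eqref{eq:cond} gives $p\ge25\max\{C\Lambda,1\}$.
In particular $r\ge p>e^2$, so $\Lambda\ge D$ and $p\ge16D$.
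Also $v^2p^{5D}\le e^{10\Lambda}\le2^p$, which proves \eqref{eq:p}.
Lastly, $2^{-p}\le e^{-2C\Lambda}\le(r^Dv)^{-C}$.
\end{proof}

The proof gives slightly more than the theorem, since it bounds the failure probability by $2^{-p}\le\exp(-10^{-6}\delta^2r)$ whenever \eqref{eq:p} holds.
For this it suffices, with no assumption on the volume, that
\begin{equation}\label{eq:better}
r\ge10^7\delta^{-2}\Lambda_0,\qquad\Lambda_0=D\log\frac{20D\,V^{1/D}}{\tau}.
\end{equation}
Indeed, \eqref{eq:ball} with $\rho=1$ gives $v\ge D^{-D/2}$, so $\Lambda_0\ge\frac12D\log(20D)\ge D$.
Condition \eqref{eq:better} then gives $p\ge25\Lambda_0\ge16D$.
Since $\log p\le\log(20D)+p/(20D)$, we also get $\log(v^2p^{5D})\le8\Lambda_0+p/4\le p\log2$.
Unlike \eqref{eq:cond}, condition \eqref{eq:better} has no $r$ on its right-hand side, which saves a factor $\log(1/\delta)$ as $\delta\to0$.
Dirksen~\cite{Dirksen} obtained a similar saving for subgaussian random projections.

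We also note that the restriction $c_0>1$ loses nothing, because Theorem~\ref{thm:main} is false for $c_0=1$ whatever the value of $K$.
Take $M=1$, so that $r=1$ and $\cM=\cA$, and take $D$ so large that the unit $D$-sphere has volume less than $1$.
Stretching one axis gives ellipsoids with $v>1$ as close to $1$ as we like.
For these, \eqref{eq:cond} holds and $1-v^{-C}>0$, yet no linear functional is injective on $\cA$.

\section{Experiment}

We illustrate the theorem by a calculation for the shift system considered in~\cite{YEWR}, with its finite orbit filled in to a smooth curve.
Let $N=2m+1\ge3$ and $M\le N$, and let $\phi$ shift the coordinates of $\R^N$ cyclically.
Let $\cA$ consist of the vectors whose discrete Fourier transform is $(e^{ik\theta})_{|k|\le m}$ for some real $\theta$.
This closed curve is invariant under $\phi$ and passes through all the canonical basis vectors.

\begin{lemma}
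This system has $r\ge M/8$.
\end{lemma}

\begin{proof}
The matrix $G_x-G_y$ consists of $M$ rows of the circulant matrix generated by $x-y$.
The singular values of that circulant are $a_k=|e^{ik\psi}-1|$, $|k|\le m$, where $\psi$ is the difference of the parameters of $x$ and $y$.
Hence $\|G_x-G_y\|\le\max_ka_k$ and $|G_x-G_y|^2=\frac MN\sum_ja_j^2$.
For each $k$, more than $N/2$ indices $j$ satisfy $|j|\le m$ and $|k-j|\le m$.
Summing $a_k^2\le2a_j^2+2a_{k-j}^2$ over them gives $a_k^2\le\frac8N\sum_ja_j^2$.
\end{proof}

The map $x\mapsto G_x$ and the Fourier transform are multiples of linear isometries, so $\cM$ is a scaled copy of the curve $\theta\mapsto(e^{ik\theta})_{|k|\le m}$.
That curve has length of order $N^{3/2}$ and, for large $N$, reach between a constant multiple of $\sqrt N$ and $\sqrt N$~\cite[Lem.~1]{EW}.
Thus $V/\tau$ is of order $N$.
By Theorem~\ref{thm:main}, a constant multiple of $\delta^{-2}\log N$ delays gives \eqref{eq:stable} on the whole curve, except with probability $O(1/N)$.

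\section{Conclusion}

The stable embedding theorem of~\cite{YEWR} follows from a lower bound on the law of a random chord, one absorption argument and Khintchine's inequality.
The dynamics entered only through the manifold of matrices $\cM$.
The proof therefore applies unchanged to nonlinear measurement bases, as long as the matrices $G_x$ form a smooth compact submanifold without boundary.
It also applies to standard Gaussian $\alpha$, since $\alpha+\beta$ and $\alpha-\beta$ are then independent.
We have not revisited the further extensions in~\cite{EYWR}, namely general subgaussian coefficients, distances in the state space and strange attractors.

\begin{thebibliography}{99}

\bibitem{Takens}
F.~Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math., vol.~898. Springer, 1981, pp.~366--381.

\bibitem{Sauer}
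T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol.~65, pp.~579--616, 1991.

\bibitem{YEWR}
H.~L. Yap, A.~Eftekhari, M.~B. Wakin, and C.~J. Rozell, ``A first analysis of the stability of Takens' embedding,'' arXiv:1406.3831, 2014.

\bibitem{EYWR}
A.~Eftekhari, H.~L. Yap, M.~B. Wakin, and C.~J. Rozell, ``Stabilizing embedology: Geometry-preserving delay-coordinate maps,'' \emph{Phys. Rev. E}, vol.~97, 022222, 2018. arXiv:1609.06347.

\bibitem{KMR}
F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, pp.~1877--1904, 2014.

\bibitem{BW}
R.~G. Baraniuk and M.~B. Wakin, ``Random projections of smooth manifolds,'' \emph{Found. Comput. Math.}, vol.~9, pp.~51--77, 2009.

\bibitem{Clarkson}
K.~L. Clarkson, ``Tighter bounds for random projections of manifolds,'' in \emph{Proc. 24th Symp. Computational Geometry}, 2008, pp.~39--48.

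\bibitem{EW}
A.~Eftekhari and M.~B. Wakin, ``New analysis of manifold embeddings and signal recovery from compressive measurements,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~39, pp.~67--109, 2015. arXiv:1306.4748.

\bibitem{Dirksen}
S.~Dirksen, ``Dimensionality reduction with subgaussian matrices: A unified theory,'' \emph{Found. Comput. Math.}, vol.~16, pp.~1367--1396, 2016.

\bibitem{DD}
S.~Dutta and K.~Dutta, ``Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds,'' arXiv:2612.50511.

\bibitem{Federer}
H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, pp.~418--491, 1959.

\bibitem{NSW}
P.~Niyogi, S.~Smale, and S.~Weinberger, ``Finding the homology of submanifolds with high confidence from random samples,'' \emph{Discrete Comput. Geom.}, vol.~39, pp.~419--441, 2008.

\bibitem{GRR}
A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., ``A real variable lemma and the continuity of paths of some Gaussian processes,'' \emph{Indiana Univ. Math. J.}, vol.~20, pp.~565--578, 1970/71.

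\bibitem{Bednorz}
W.~Bednorz, ``A theorem on majorizing measures,'' \emph{Ann. Probab.}, vol.~34, pp.~1771--1781, 2006.

\bibitem{Whittle}
P.~Whittle, ``Bounds for the moments of linear and quadratic forms in independent variables,'' \emph{Theory Probab. Appl.}, vol.~5, pp.~302--305, 1960.

\bibitem{DKN}
I.~Diakonikolas, D.~M. Kane, and J.~Nelson, ``Bounded independence fools degree-2 threshold functions,'' in \emph{Proc. 51st IEEE Symp. Foundations of Computer Science}, 2010. arXiv:0911.3389.

\bibitem{Haagerup}
U.~Haagerup, ``The best constants in the Khintchine inequality,'' \emph{Studia Math.}, vol.~70, pp.~231--283, 1981.

\end{thebibliography}

\end{document}
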